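# On the price of weights in the differential approximation of MIN SET COVER

Claude

*Autonomous unpublished manuscript*

#### Abstract

Bazgan, Monnot, Paschos and Serrière asked whether MIN SET COVER and MIN WEIGHTED SET COVER are equivalent for differential approximation. We show that on sparse instances they are not, assuming the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. An instance has *load* at most $d$ if its elements can be assigned to sets containing them, at most $d$ to each set. Under these assumptions, for large fixed $d$, the best differential ratio achievable in randomized polynomial time for the weighted problem is $\Theta(\log d/d)$. The unweighted problem admits, unconditionally, the ratio $\log^2 d/(d(\log\log d)^{O(1)})$. The same bounds hold for the standard approximation of MAX INDEPENDENT SET in $d$-degenerate graphs. By contrast, when ratios are expressed in terms of the maximum set-cardinality $\Delta$, weights cost at most a factor $O(\log\log\Delta)$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

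## 1 Introduction

An instance $I=(\mathcal S,C)$ of MIN SET COVER consists of an indexed family $\mathcal S$ of $m$ sets whose union is a ground set $C$ of $n$ elements. The goal is to cover $C$ with as few sets as possible. In MIN WEIGHTED SET COVER the sets have positive rational weights $w$, and the total weight of the cover is minimized. We write $\Delta$ for the largest cardinality of a set.

The worst cover is $\mathcal S$ itself, so the differential ratio [10] of a cover $\mathcal S'$ is
$$\frac{w(\mathcal S)-w(\mathcal S')}{w(\mathcal S)-\operatorname{opt}(I)}.$$
For a randomized algorithm, we take the expectation of this ratio.

**Remark 1.** Let $H$ be the hypergraph with one vertex per set and one edge per element, the edge of $c$ consisting of the sets that contain $c$. Covers are the complements of the *independent sets* of $H$, that is, of the vertex sets containing no edge. Let $\alpha(H)$ be the largest weight of an independent set. The differential ratio of a cover is then $w(K)/\alpha(H)$, where $K$ is its complement. We use this language throughout.

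Bazgan, Monnot, Paschos and Serrière [6] obtained the differential ratios $2/(\Delta+1)$ without weights and $1/\Delta$ with weights. They asked whether the two problems are equivalent for differential approximation. They also recalled that the unweighted problem admits a constant ratio when $m\geqslant n$ [10, 16]. The parameter studied here is a graded, hereditary form of that condition.

**Definition 1.** The *load* of an instance is the least integer $d$ such that every element can be assigned to a set containing it, called its *owner*, with no set owning more than $d$ elements.

Such an assignment is found by a flow computation. By Hall's theorem, the load is at most $d$ exactly when every $C'\subseteq C$ meets at least $|C'|/d$ sets. The load never exceeds $\Delta$.

For graphs, load and degeneracy agree up to a factor 2. Recall that a graph is *$d$-degenerate*, or $d$-inductive, if its vertices can be ordered so that each has at most $d$ earlier neighbors. Such a graph has load at most $d$, and a graph of load $d$ is $2d$-degenerate.

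Earlier work shows no asymptotic difference between the two problems. Crescenzi, Silvestri and Trevisan [9] proved that weights do not change the approximation thresholds of many classical problems, although their reductions do not preserve sparsity. The constants of [6] were improved in [14]. Ratios of order $\log\Delta/(\Delta\log\log\Delta)$ were then obtained for set systems, with or without weights [1]. For weighted $d$-degenerate graphs, Halldórsson [13] achieved $\Omega(\log d/(d\log\log d))$. For unweighted graphs of bounded degree, the threshold is known almost exactly.

**Proposition 1.** Let $\Delta$ be a sufficiently large constant, and consider unweighted graphs of maximum degree at most $\Delta$.

1. ([5]) A randomized polynomial-time algorithm approximates MAX INDEPENDENT SET within ratio $\Omega(\log^2\Delta/(\Delta(\log\log\Delta)^{c}))$, for an absolute constant $c$.
2. ([7], following [4]) Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, every ratio achievable in randomized polynomial time is $O(\log^2\Delta/\Delta)$.

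Item 2 also bounds the ratio for weighted instances of load $d$ by $O(\log^2d/d)$. To our knowledge, nothing stronger has been published. This leaves more than a logarithmic factor between the algorithm of [13] and the hardness bound.

We close this gap, and find that the threshold depends on whether weights are allowed.

| Instances of load at most $d$ | Achievable ratio | Upper bound, if $\mathbf{NP}\not\subseteq\mathbf{BPP}$ |
|---|---|---|
| unweighted | $\log^2d/(d(\log\log d)^{O(1)})$ (Theorem 1) | $O(\log^2d/d)$ ([7]) |
| weighted | $\Omega(\log d/d)$ (Theorem 2) | $O(\log d/d)$, under the Small Set Expansion Hypothesis (Theorem 3) |

The main result is Theorem 3. The algorithms are short adaptations of known methods. We also show that no comparable separation exists in terms of $\Delta$ (Proposition 2).

The two logarithms in Proposition 1 have different origins. One comes from semidefinite rounding. The other is of Ramsey type: a graph of degree $\Delta$ whose neighborhoods need few colors has an independent set of density roughly $\log\Delta/\Delta$, rather than $1/\Delta$. Our reduction uses weights to eliminate the second gain, while keeping a planted independent set of weight $\Omega(1/\log d)$.

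The reduction attaches new copies of a graph to tuples of older vertices, in the manner of Zykov's construction [21]. Weighted layers of very different sizes have been used to separate the fractional chromatic number from the Hall ratio [11]. Reducing from small-set expansion through tuples of $\Theta(1/\delta)$ vertices follows [19, 20]; see also [18]. The ingredients specific to this paper are the recursion that brings the weight of independent sets down to $O(1/d)$, and the sampling lemma that lets the planted set survive it.

In what follows, constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. A set that is the only one to contain some element belongs to every cover. Deleting it, together with its elements, changes no differential ratio and does not increase the load. Our algorithms do this first, so all edges of $H$ have at least two vertices.

## 2 From set systems to graphs

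Let $H$ have load at most $d$. The following procedure, called SAMPLE, extracts a graph from $H$:

1. sample every vertex independently with probability $p=1/(2\sqrt d)$, and call an edge *full* if all its vertices are sampled;
2. keep a sampled vertex if it owns no full edge of size at least 3 and at most $2\sqrt d$ full edges of size 2;
3. output the sub-hypergraph $G$ induced by the vertices kept.

**Lemma 1.** $G$ is a graph of load at most $k=\lfloor2\sqrt d\rfloor$. Its independent sets are independent in $H$, and $\mathbb E\,\alpha(G)\geqslant\alpha(H)/(4\sqrt d)$.

*Proof.* Every edge of $G$ is full and its owner is kept. Hence it has size 2, and each vertex owns at most $k$ such edges. The second assertion holds because $G$ is induced.

Condition on a vertex $v$ being sampled. It owns a full edge of size at least 3 with probability at most $dp^2=1/4$. The expected number of full edges of size 2 that it owns is at most $dp=\sqrt d/2$, so this number exceeds $2\sqrt d$ with probability at most $1/4$. Thus $v$ is kept with probability at least $p/2$ overall. Summing over an optimal independent set of $H$ finishes the proof. ∎

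## 3 Differential approximation for MIN SET COVER

Let $G=(V,E)$ be an unweighted graph of load at most $k$, with $k$ large, and put $q=\lceil2\log_2\ln k\rceil$. Consider the following algorithm, called PEEL:

1. set $V_1=V$;
2. for $i=1,\dots,q$, let $B_i$ be the set of vertices of degree at most $4k$ in $G[V_i]$, and set $V_{i+1}=V_i\setminus B_i$;
3. run the algorithm of Proposition 1 on each $G[B_i]$;
4. color $G$ greedily with $2k+1$ colors and take a largest color class;
5. output the largest independent set found.

**Theorem 1.** For every sufficiently large fixed $d$, MIN SET COVER on instances of load at most $d$ is approximable in randomized polynomial time within differential ratio
$$\Omega\!\left(\frac{\log^2d}{d(\log\log d)^{c+1}}\right),$$
where $c$ is the constant of Proposition 1.

*Proof.* Every induced subgraph of $G$ has average degree at most $2k$. Hence $|V_{i+1}|\leqslant|V_i|/2$, and $|V_{q+1}|\leqslant|V|/\ln^2k$. Fix a maximum independent set $K^*$ of $G$.

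If at least half of $K^*$ lies in $V_{q+1}$, then $|V|\geqslant|K^*|\ln^2k/2$. In this case Step 4 achieves ratio at least $\ln^2k/(4k+2)$.

Otherwise some $B_i$ contains at least $|K^*|/(2q)$ vertices of $K^*$. Since $G[B_i]$ has maximum degree at most $4k$, Step 3 achieves ratio $\Omega(\log^2k/(k(\log\log k)^{c+1}))$.

Now run PEEL on the output of SAMPLE. By Lemma 1, we have $k=\lfloor2\sqrt d\rfloor$ and lose a further factor $4\sqrt d$. ∎

## 4 Differential approximation for MIN WEIGHTED SET COVER

Peeling relies on counting vertices, so it says nothing about weights. For weighted instances we use the Gaussian rounding of [17], which was applied to independent sets in [2, 13, 15]. Trying all thresholds removes the factor $\log\log d$ from the bound of [13].

Let $G$ be a weighted graph of load at most $k$, where $k\geqslant2$. Let $Q(t)$ be the probability that a standard Gaussian variable is at least $t$, and define $t_0>0$ by $Q(t_0)=1/(2k)$. The algorithm WSDP is the following:

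1. maximize $\sum_vw(v)x_v$ over a unit vector $\mathbf u_0$ and vectors $\mathbf u_v$, subject to $x_v=\langle\mathbf u_0,\mathbf u_v\rangle=\|\mathbf u_v\|^2\leqslant1/2$ for all $v$, and $\langle\mathbf u_v,\mathbf u_{v'}\rangle=0$ for every edge $vv'$;
2. draw a standard Gaussian vector $\mathbf g$ and, whenever $x_v>0$, set $Z_v=\langle\mathbf g,\mathbf u_v-x_v\mathbf u_0\rangle/\sqrt{x_v(1-x_v)}$;
3. for each positive value $\theta$ among the $x_v$, select the vertices with $x_v\geqslant\theta$ and $Z_v\geqslant t_0/(1+\theta)$, and then discard those that own an edge with both ends selected;
4. output the heaviest of the independent sets obtained.

As usual, we ignore the arbitrarily small numerical error in solving the semidefinite program.

**Theorem 2.** MIN WEIGHTED SET COVER on instances of load at most $d$, for $d\geqslant2$, is approximable in randomized polynomial time within differential ratio $\Omega(\log d/d)$.

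*Proof.* The program has value at least $\alpha(G)/2$. Indeed, take a unit vector $\mathbf e\perp\mathbf u_0$, and put $\mathbf u_v=(\mathbf u_0+\mathbf e)/2$ on an optimal independent set and $\mathbf u_v=0$ elsewhere.

Fix $\theta$ in Step 3. Let $U_\theta=\{v:x_v\geqslant\theta\}$ and $t=t_0/(1+\theta)$. The variables $Z_v$ are standard Gaussian. For an edge $vv'$ inside $U_\theta$, their correlation is
$$\varrho=-\sqrt{\frac{x_vx_{v'}}{(1-x_v)(1-x_{v'})}}\leqslant-\theta.$$
Write $Z_{v'}=\varrho Z_v+\sqrt{1-\varrho^2}\,Z$, where $Z$ is standard Gaussian and independent of $Z_v$. If $Z_v$ and $Z_{v'}$ are both at least $t$, then $Z\geqslant(1+\theta)t=t_0$. Hence a selected vertex is discarded with conditional probability at most $kQ(t_0)=1/2$.

Comparing Gaussian densities gives $Q(t)\geqslant e^{\theta t^2}Q(t+\theta t)$. Put $\Lambda=4t_0^2/9=\Omega(\log k)$, so that $t^2\geqslant\Lambda$. The expected weight $A$ of the output then satisfies
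$$A\geqslant\frac{w(U_\theta)e^{\theta\Lambda}}{4k}. \tag{1}$$
Inequality (1) holds for every real $\theta>0$. To see this when $U_\theta\neq\emptyset$, raise $\theta$ to the nearest value $x_v$, which does not change $U_\theta$. Therefore
$$\frac{\alpha(G)}2\leqslant\sum_vw(v)x_v=\int_0^\infty w(U_\theta)\,d\theta\leqslant\frac{4kA}{\Lambda}.$$
So WSDP has ratio $\Omega(\log k/k)$. Lemma 1 concludes the proof. ∎

The next proposition shows that weights matter little when the parameter is $\Delta$.

**Proposition 2.** Suppose that a randomized polynomial-time algorithm achieves differential ratio $\rho$ for MIN SET COVER on instances with sets of size at most $\Delta$. Then MIN WEIGHTED SET COVER on such instances is approximable in randomized polynomial time within differential ratio $\Omega(\rho/\log(2+\rho\Delta))$.

*Proof.* Round the weights down to powers of 2, losing a factor at most 2. Let $V_i$ be the class of vertices of weight $2^i$, and let $K^*$ be an optimal independent set for the rounded weights. Put $\ell=\lceil\log_2(2+2\rho\Delta)\rceil$. Retain only the classes in one residue class modulo $\ell$, chosen so that they carry at least a fraction $1/\ell$ of $w(K^*)$. The algorithm tries all residues.

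On each retained class $V_i$, run the given algorithm $q=\lceil1/\rho\rceil$ times, each time deleting the independent set returned. The resulting $q$ disjoint sets have expected total size at least
$$(1-(1-\rho)^q)\,|K^*\cap V_i|\geqslant|K^*\cap V_i|/2.$$
Choose one of them uniformly, independently for each class, and let $K$ be the union of the chosen sets. Then $\mathbb E\,w(K)\geqslant\rho\,w(K^*)/(4\ell)$, and every vertex belongs to $K$ with probability at most $\rho$.

An edge contained in $K$ meets at least two classes. For every edge meeting at least two retained classes and no other class, fix a heaviest vertex $u$ and a lightest vertex $v$. Delete $v$ from $K$ if the edge is contained in $K$. By independence between classes, the expected loss for this edge is at most $2^{-\ell}\rho\,w(u)\Pr[u\in K]$.

Each $u$ lies in at most $\Delta$ edges. The total expected loss is thus at most $2^{-\ell}\rho\Delta\,\mathbb E\,w(K)\leqslant\mathbb E\,w(K)/2$, and the remaining set is independent. ∎

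Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, Proposition 1 gives $\rho\Delta=O(\log^2\Delta)$. The factor lost in Proposition 2 is then $O(\log\log\Delta)$.

## 5 Small-set expansion and sampling

Let $\Gamma$ be a regular graph with vertex set $X$, and let $\mu$ be the uniform measure on $X$. For $A,B\subseteq X$, let $e(A,B)$ be the probability that a uniformly random oriented edge goes from $A$ to $B$. For a function $\varphi$ on $X$, let $P\varphi(x)$ be the average of $\varphi$ over the neighbors of $x$.

**Small Set Expansion Hypothesis** ([19]). For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following two cases, given $\Gamma$:

- YES: some $S\subseteq X$ with $\mu(S)=\delta$ has $e(S,X\setminus S)\leqslant\eta\delta$;
- NO: every $S\subseteq X$ with $\mu(S)=\delta$ has $e(S,S)\leqslant\eta\delta$.

We may assume that $\delta|X|$ is an integer greater than 1. In a NO-instance, every $U\subseteq X$ with $\mu(U)\geqslant\delta$ satisfies
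$$e(U,U)\leqslant2\eta\,\mu(U)^2/\delta. \tag{2}$$
Indeed, a random subset of $U$ of measure $\delta$ contains any given pair of vertices of $U$ with probability at least $\delta^2/(2\mu(U)^2)$. Taking $U=X$ in (2) shows that we may assume $\delta\leqslant2\eta$.

From now on, $d$ is a sufficiently large integer. We set $\eta=d^{-90}$ and take the corresponding $\delta$. Define
$$a=\left\lfloor\frac1{1280\,\delta\ln d}\right\rfloor,\qquad y_j=2^{-j}\ln d,\qquad b_j=3200\cdot2^ja,$$
and let $J$ be the integer with $20\leqslant y_J<40$. Since $\delta\leqslant2d^{-90}$ and $2^J\leqslant(\ln d)/20$, we have
$$\frac1{2560\ln d}\leqslant a\delta\leqslant1,\qquad\sum_{j=1}^Jb_j\delta\leqslant\frac14. \tag{3}$$

**Definition 2.** A *label* is an element of $X^a$. Given $z\in X^{b_j}$, a label is *drawn from $z$* as follows: choose $a$ distinct positions of $z$ in uniformly random order, and replace the vertex at each of them by an independent random neighbor.

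Our aim is to show that, in a NO-instance, labels drawn from a typical $z$ find any fixed set of labels that is not too small. We first bound the effect of revealing one coordinate. The variance estimate below is the usual proof of the level-one inequality, applied to the small values of a function. Expansion disposes of the large values.

**Lemma 2.** Let $\Gamma$ be a NO-instance and let $r\geqslant a$. Let $g:X^r\to[0,1]$ be invariant under permutations of its coordinates, with mean $M\geqslant d^{-3}$. Put
$$\varphi(u)=\mathbb E[g(u_1,\dots,u_r)\mid u_1=u]-M,\qquad\xi=P\varphi/M.$$
There is a set $B\subseteq X$ with $\mu(B)\leqslant d^{-9}\delta$ such that $|\xi|\leqslant2d^{-3}$ outside $B$, and
$$\mathbb E[\xi\mathbf 1_{X\setminus B}]\geqslant-d^{-6}\delta,\qquad\mathbb E[\xi^2\mathbf 1_{X\setminus B}]\leqslant\frac{8\ln(1/M)+2}{r}. \tag{4}$$

*Proof.* The functions $\varphi(u_1),\dots,\varphi(u_r)$ are the projections of $g-M$ on mutually orthogonal subspaces. Hence $r\,\mathbb E\varphi^2\leqslant1$. Set
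$$\tau=d^{-6},\qquad A=\{u:|\varphi(u)|>\tau\},\qquad B=\{x:P\mathbf 1_A(x)>\tau^3\}.$$
By (3), we have $r\delta\geqslant1/(2d)$. Markov's inequality therefore gives
$$\mu(A)\leqslant\frac1{r\tau^2}\leqslant2d^{13}\delta,\qquad\mu(B)\leqslant\frac{\mu(A)}{\tau^3}\leqslant2d^{31}\delta.$$
Choose $U\supseteq A\cup B$ with $\delta\leqslant\mu(U)\leqslant4d^{31}\delta$. By (2),
$$\tau^3\mu(B)\leqslant e(A,B)\leqslant e(U,U)\leqslant32d^{62}\eta\delta.$$
Thus $\mu(B)\leqslant32d^{-10}\delta\leqslant d^{-9}\delta$.

Since $|\varphi|\leqslant1$, we have $|P\varphi|\leqslant\tau+\tau^3$ outside $B$. This gives $|\xi|\leqslant2d^{-3}$ there. Also $\mathbb E\xi=0$ and $|\xi|\leqslant d^3$ everywhere, which gives the first inequality of (4).

For the second inequality, let $\varphi_0=\varphi\mathbf 1_{X\setminus A}$, $s^2=\mathbb E\varphi_0^2$ and $\chi=\varphi_0-\mathbb E\varphi_0$. Take $\lambda=1/(2M)$. Then $|\lambda\chi|\leqslant\tau/M\leqslant1$, and the bound $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$ yields $\mathbb Ee^{\lambda\chi}\leqslant e^{\lambda^2s^2}$. Moreover, for each $i$,
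$$\mathbb E[g\,\chi(u_i)]=\mathbb E[\varphi\chi]=s^2.$$
Jensen's inequality for the probability density $g/M$ now gives
$$\exp\!\left(\frac{\lambda rs^2}{M}\right)\leqslant\mathbb E\left[\frac gM\exp\Big(\lambda\sum_{i=1}^r\chi(u_i)\Big)\right]\leqslant\frac{\exp(\lambda^2rs^2)}{M}.$$
Consequently, $s^2\leqslant4M^2\ln(1/M)/r$.

Outside $B$,
$$(P\varphi)^2\leqslant2(P\varphi_0)^2+2(P\mathbf 1_A)^2\leqslant2P(\varphi_0^2)+2\tau^3P\mathbf 1_A.$$
The right-hand side has mean $2s^2+2\tau^3\mu(A)\leqslant2s^2+2\tau/r$. Dividing by $M^2$ and using $\tau\leqslant M^2$ proves (4). ∎

**Lemma 3.** Let $\Gamma$ be a NO-instance, let $1\leqslant j\leqslant J$, and write $y=y_j$, $b=b_j$. Let $f:X^a\to[0,1]$ have mean at least $e^y/(2d)$. Let $F(z)$ be the expected value of $f$ on a label drawn from $z$. For uniform $z\in X^b$,
$$\Pr\left[F(z)<\frac{e^{y/2}}{4d}\right]\leqslant e^{-2y}.$$

*Proof.* Let $h$ be the indicator function of the event in question, and suppose that $M_0=\mathbb Eh>e^{-2y}$. Both $F$ and $h$ are invariant under permutations of the coordinates.

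For $i\leqslant a$, let $x_i$ be an independent random neighbor of $z_i$. The label $x=(x_1,\dots,x_a)$ is uniform. Put
$$M_i=\mathbb E[h(z)\mid x_1,\dots,x_i].$$
By the symmetry of $h$,
$$\mathbb E[hF]=\mathbb E[h(z)f(x)]=\mathbb E[M_af(x)]. \tag{5}$$
We claim that
$$\Pr[M_a<M_0e^{-y/2}]\leqslant1/d. \tag{6}$$

Reveal $x_1,x_2,\dots$ in order. Suppose that $i<a$ and $M_i\geqslant M_0e^{-y/2}$. Then $M_i\geqslant e^{-5y/2}\geqslant d^{-3}$. Apply Lemma 2 to
$$g(z_{i+1},\dots,z_b)=\mathbb E[h(z)\mid x_1,\dots,x_i,z_{i+1},\dots,z_b],$$
which is symmetric, has mean $M_i$, and has $r=b-i\geqslant b/2\geqslant a$ arguments. We obtain a function $\xi$ and a set $B$, both determined by $x_1,\dots,x_i$. The vertex $x_{i+1}$ is uniform and independent of the past, and
$$M_{i+1}=M_i\,(1+\xi(x_{i+1})).$$
Call this step *exceptional* if $x_{i+1}\in B$.

Set $\theta=4(\ln d)/y=2^{j+2}$, so that $1\leqslant\theta\leqslant\ln d$. Outside $B$ we have $\theta|\xi|\leqslant1/6$. Taylor's formula then gives
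$$(1+\xi)^{-\theta}\leqslant1-\theta\xi+2\theta^2\xi^2,$$
because $\theta(\theta+1)/2\leqslant\theta^2$ and $(1-|\xi|)^{-\theta-2}\leqslant(1-3\theta|\xi|)^{-1}\leqslant2$.

The last bound in (4) is at most $(20y+2)/r\leqslant42y/b$. Also $\theta^2y/b=(\ln d)/(200a)$. Therefore
$$\mathbb E\big[(1+\xi)^{-\theta}\mathbf 1_{X\setminus B}\big]\leqslant1+\theta d^{-6}\delta+\frac{0.42\ln d}{a}. \tag{7}$$

Stop the process at the first exceptional step, or as soon as $M_i<M_0e^{-y/2}$, or at $i=a$, whichever comes first. Let $R=0$ if an exceptional step occurred. Otherwise let $R=(M_0/M_i)^\theta$, where $i$ is the stopping time. Applying (7) at each of at most $a$ steps, and using $a\delta\leqslant1$, we get
$$\mathbb ER\leqslant\exp(\theta d^{-6}+0.42\ln d)\leqslant\sqrt d.$$

If $M_a<M_0e^{-y/2}$, then either an exceptional step occurred or $R>e^{\theta y/2}=d^2$. These events have probability at most $ad^{-9}\delta\leqslant d^{-9}$ and $d^{-3/2}$, respectively. This proves (6).

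By (5) and (6),
$$\mathbb E[hF]\geqslant M_0e^{-y/2}\left(\frac{e^y}{2d}-\frac1d\right)\geqslant M_0\,\frac{e^{y/2}}{4d}.$$
But $F<e^{y/2}/(4d)$ wherever $h=1$, a contradiction. ∎

## 6 Inapproximability of MIN WEIGHTED SET COVER

**Theorem 3.** Assume the Small Set Expansion Hypothesis. For every sufficiently large $d$, it is NP-hard to distinguish the following two cases, given a $d$-degenerate graph $G$ with positive vertex weights summing to 1:
$$\alpha(G)\geqslant\frac1{10240\ln d},\qquad\alpha(G)\leqslant\frac{e^{40}}{d}.$$

*Proof.* From $\Gamma$ we construct weighted graphs $G_0,\dots,G_J$, and we output $G=G_J$. Each $G_j$ has total weight 1. Every vertex carries a label, and the label of a vertex chosen according to the weights is uniform in $X^a$.

The graph $G_0$ has no edges. It has one vertex for each label, and all its weights are equal.

For $1\leqslant j\leqslant J$, put
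$$D_j=\lceil8y_je^{-y_j/2}d\rceil.$$
The graph $G_j$ consists of $d$ *layers* $W_1,\dots,W_d$, each of weight $1/d$. The first layer is one copy of $G_{j-1}$, with its weights divided by $d$.

Suppose that $W_{<i}=W_1\cup\dots\cup W_{i-1}$ has been built. Define a random tuple $T=(t_1,\dots,t_{D_j})$ of its vertices as follows:

1. choose $z\in X^{b_j}$ uniformly;
2. draw $D_j$ labels from $z$, independently;
3. for each of these labels, independently choose a vertex of $W_{<i}$ carrying it, with probability proportional to weight.

For every tuple $T$ of positive probability, layer $W_i$ contains a new copy of $G_{j-1}$, with the same labels and with weights multiplied by $\Pr[T]/d$. Every vertex of this copy is joined to every vertex of $T$. We call the vertices of $T$ the *anchors* of the copy.

Labels are uniformly distributed in every copy, hence in every layer. In particular, Step 3 is well defined.

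For fixed $d$, the numbers $a,b_j,D_j,J$ are constants. There are constantly many layers in the whole construction, and each has size polynomial in what was built before it. All probabilities can be computed exactly by enumeration. The reduction therefore takes polynomial time.

Order the vertices of $G_j$ layer by layer, using the order of $G_{j-1}$ inside each copy. This adds at most $D_j$ earlier neighbors to each vertex. Since $y_J\geqslant20$ and $y_{j-1}=2y_j$,
$$\sum_{j=1}^JD_j\leqslant J+0.01d\leqslant d. \tag{8}$$
Thus $G_J$ is $d$-degenerate.

*The YES case.* Let $S$ be the set given by the hypothesis. Call a vertex *marked* if its label has a coordinate in $S$. We construct independent sets $K_j$ of $G_j$ that consist of marked vertices.

Let $K_0$ be the set of all marked vertices of $G_0$. Its weight is
$$1-(1-\delta)^a\geqslant a\delta/2.$$
To form $K_j$, take the copy of $K_{j-1}$ in every copy of $G_{j-1}$ that has no marked anchor. An edge between different copies joins a vertex to one of the anchors of its copy. Hence $K_j$ is independent.

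If $T$ contains a marked vertex, then either $z$ has a coordinate in $S$, or one of the $aD_j$ random steps made in drawing the labels goes from $X\setminus S$ into $S$. Each of these steps follows a uniformly random oriented edge. So $T$ contains a marked vertex with probability at most
$$b_j\delta+aD_j\eta\delta\leqslant b_j\delta+D_j\eta.$$
It follows that $w(K_j)\geqslant(1-b_j\delta-D_j\eta)\,w(K_{j-1})$. By (3) and (8),
$$w(K_J)\geqslant\frac{a\delta}2\left(1-\frac14-d\eta\right)\geqslant\frac{a\delta}4\geqslant\frac1{10240\ln d}.$$

*The NO case.* We prove by induction on $j$ that
$$\alpha(G_j)\leqslant e^{y_j}/d. \tag{9}$$
For $j=0$, the right-hand side is 1.

Let $j\geqslant1$ and $y=y_j$. The induction hypothesis reads $\alpha(G_{j-1})\leqslant e^{2y}/d$. Fix an independent set $K$ of $G_j$, and put
$$s_i=d\cdot w(K\cap W_i)\in[0,1].$$
Call layer $i$ *late* if $s_1+\dots+s_{i-1}\geqslant e^y/2$. The layers that are not late form an initial segment, and the sum of their $s_i$ is at most $e^y/2+1$.

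Consider a late layer $i$. Among the vertices of $W_{<i}$ with label $x$, let $f(x)$ be the proportion, by weight, of those in $K$. Since labels are uniformly distributed,
$$\mathbb Ef=\frac{s_1+\dots+s_{i-1}}{i-1}\geqslant\frac{e^y}{2d}.$$
Given $z$, the anchors are independent, and each belongs to $K$ with probability $F(z)$, in the notation of Lemma 3. That lemma gives
$$\Pr[T\cap K=\emptyset]\leqslant e^{-2y}+\exp\!\left(-D_j\frac{e^{y/2}}{4d}\right)\leqslant2e^{-2y}.$$

A copy with an anchor in $K$ contains no vertex of $K$. In every other copy, $K$ has relative weight at most $\alpha(G_{j-1})$. Therefore
$$s_i\leqslant2e^{-2y}\cdot\frac{e^{2y}}d=\frac2d.$$
Summing over all layers, we obtain
$$d\cdot w(K)=\sum_{i=1}^ds_i\leqslant\frac{e^y}2+1+2\leqslant e^y.$$
This proves (9). Since $y_J<40$, the theorem follows. ∎

**Remark 2.** Polynomially bounded integer weights suffice. If $G$ has $N$ vertices, replace each weight $w(v)$ by $\lceil dNw(v)\rceil$. After division by $dN$, this changes the weight of any vertex set by at most $1/d$.

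We can now compare the two problems. Let $\rho(d)$ and $\rho_w(d)$ be the suprema of the differential ratios achievable in randomized polynomial time on instances of load at most $d$, without and with weights respectively.

**Theorem 4.** Assume the Small Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Then, for all sufficiently large $d$,
$$\rho_w(d)=\Theta\!\left(\frac{\log d}{d}\right)\qquad\text{and}\qquad\frac{\log d}{(\log\log d)^{O(1)}}\leqslant\frac{\rho(d)}{\rho_w(d)}\leqslant O(\log d).$$
The same statements hold for the standard ratios of MAX INDEPENDENT SET and MAX WEIGHTED INDEPENDENT SET in $d$-degenerate graphs.

*Proof.* A $d$-degenerate graph defines a set cover instance of load at most $d$. By Remark 1, Theorems 1 and 2 give the lower bounds on $\rho(d)$ and $\rho_w(d)$, both for set systems and for graphs. A graph of maximum degree $d$ is $d$-degenerate, so Proposition 1 gives $\rho(d)=O(\log^2d/d)$ in both settings.

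Suppose that an algorithm achieves ratio $20480e^{40}(\ln d)/d$ on weighted $d$-degenerate graphs. In the first case of Theorem 3, its output has expected weight at least $2e^{40}/d$, and its weight never exceeds 1. The weight therefore exceeds $e^{40}/d$ with probability at least $e^{40}/d$. In the second case it never does. Repeating the algorithm a constant number of times would give $\mathbf{NP}\subseteq\mathbf{BPP}$. Hence $\rho_w(d)=O(\log d/d)$. ∎

## 7 Conclusions and open problems

The answer to the question of [6] depends on how sparsity is measured. If every set is small, the weighted and unweighted problems are nearly equivalent, by Proposition 2. If one only bounds the number of elements that each set owns, then, under the assumptions of Theorem 4, weights cost a factor $(\log d)^{1-o(1)}$. Under the same assumptions, the semidefinite algorithm of [13] for weighted inductive graphs is optimal up to a factor $O(\log\log d)$, and WSDP is optimal up to a constant.

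Several questions remain.

- Does Theorem 3 follow from $\mathbf P\neq\mathbf{NP}$ alone? Our proof uses the Small Set Expansion Hypothesis because Lemma 3 must hold for every function $f$ of large enough mean.
- In terms of $\Delta$, is there a reduction from the weighted to the unweighted problem that loses only a constant factor? We prove no separation for this parameter.
- For small loads, are the two thresholds already different? The constants in Theorem 3 give no information on this. When $m\geqslant n$, the unweighted problem admits the ratio $193/240$ [3], improving on the ratio $289/360$ of [12, 16].
- The spread of the weights in our instances grows with the instance. How does the threshold depend on this spread? Logarithmic factors of the kind that our construction eliminates are also central to the coloring of sparse degenerate graphs [8].
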